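# Reaching Superlinear Convergence in Nonlinear Programming: Smoothed Evaluation Complexity Is Polynomial for Inequalities and Exponential for Equalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cost of reaching the region of fast local convergence is studied for nonconvex programs in which Gaussian noise perturbs the linear term of the objective and the right-hand sides of the constraints. The objective and the inequality constraints have Lipschitz Hessians, the variables lie in a known compact set, and the starting point is fixed in advance. Outside an event of prescribed probability, and provided the starting point is feasible, a randomized interior method comes within $\varepsilon$ of a strict local minimizer after polynomially many evaluations, plus $\mathcal O(\log\log(1/\varepsilon))$ more. No constraint qualification, strict complementarity or second-order condition is assumed. Only evaluations are counted: each step globally solves a quadratic subproblem that may be nonconvex. No such bound exists for nonlinear equality constraints. Under the same kind of noise, every algorithm needs $2^{\Omega(n)}$ evaluations to reach accuracy $2^{-\Theta(n)}$ on some problems in $n$ variables.

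**Keywords:** nonconvex programming, interior method, superlinear convergence, smoothed analysis, evaluation complexity.

## 1 Introduction

This paper asks how long it takes to reach the stage at which a method for nonconvex programming converges superlinearly. We study the problem

$$
\mathrm{NLP}(g,u)\equiv
\begin{cases}
\min & f(x)+g^Tx\\
\text{s.t.} & x\in\mathcal X,\\
& c_i(x)+u\ge 0\quad(i\in\mathcal I).
\end{cases}
\tag{1.1}
$$

The smooth functions $f$ and $c_i$ are accessible only through evaluations. The compact set $\mathcal X\subset\mathbb R^n$ is known, and typically describes linear equalities and bounds. The vector $g$ and the scalar $u$ are perturbations.

For linear equalities and nonlinear inequalities, Gould, Orban, Sartenaer and Toint [12] proved that one primal-dual Newton step per barrier parameter eventually gives almost quadratic convergence. Their analysis applies near a solution with independent active gradients, strict complementarity and second-order sufficiency. Later work has raised the order [13] and weakened the hypotheses in several settings [4, 15, 20]. These local results do not say when the fast stage begins.

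Worst-case analysis cannot give a favourable answer. Global bounds for nonconvex barrier methods grow like a power of $1/\varepsilon$ [14], and some power is unavoidable even for much simpler problems [6, 19]. On the other hand, regularity holds for almost all perturbations of sufficiently smooth or semialgebraic data [11, 17]. This suggests a smoothed analysis in the sense of Spielman and Teng [16]. Such analyses exist for discrete problems [3, 5], and Cortild and Cartis [9] have given one for continuous optimization under convexity or related global hypotheses, such as gradient domination. A general nonconvex program, however, may have exponentially many local minimizers. Some may remain nearly degenerate after perturbation, and an algorithm may be drawn to those.

We prove two results, both for Gaussian perturbations.

- **Inequalities (Theorem 8).** Suppose that the Hessians are Lipschitz continuous and that the starting point does not depend on the perturbation. Outside an event of probability $\delta$, if that point is feasible, our method comes within $\varepsilon$ of a strict local minimizer of (1.1) in $T+\mathcal O(\log\log(1/\varepsilon))$ evaluations. Here $T$ is polynomial in $n$, $1/\delta$, the inverse noise levels and the bounds on the data. The constraints need satisfy no regularity condition.
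- **Equalities (Theorem 12).** Suppose instead that the constraints to be evaluated are equalities with perturbed right-hand sides. Then every randomized algorithm needs more than $\varepsilon^{-1/100}$ evaluations on some problem with $n=\Theta(\log(1/\varepsilon))$ variables, even for noise of unit variance.

The problem class of [12] therefore has polynomial smoothed evaluation complexity, while its extension to nonlinear equalities does not. We know of no published version of either result.

As in [7], cost means the number of evaluations, and models are minimized globally over known sets. We do not prove a polynomial bound on the arithmetic work. The method is interior, in that it keeps its iterates strictly feasible for the inequalities, but it is not a primal-dual Newton method.

The method moves the data along a short random path that ends at the given problem. The total decrease of the objective along this path is bounded, so the current local problem is well behaved at most times. The length of the path is random, which makes the final time a typical one.

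Several ingredients have earlier sources. That a random walk rarely changes the best of finitely many alternatives is used in online prediction [10]. Coordinatewise monotonicity of perturbed minimizers appears in [5, 18]. Calmness for almost all right-hand sides is due to Clarke [8]. Convergence of order $3/2$ for quadratically constrained steps was proved by Anitescu [4] under quadratic growth and a constraint qualification. The hidden path in our lower bound follows the approach of [1, 2, 19].

Section 2 fixes notation and assumptions, and §3 contains two estimates based on monotonicity. The algorithm is stated in §4. In §5 we show that its first phase finds a good starting point, and in §6 we analyze the second phase and prove the upper bound. Equality constraints are treated in §7, and §8 contains closing comments.

## 2 Notation and assumptions

### 2.1 Notation

The norm $\|\cdot\|$ is Euclidean, $B(y,r)$ is the closed ball with centre $y$ and radius $r$, and $[x]_j$ is the $j$-th component of $x$. The index set $\mathcal I$ may be infinite. We write

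$$c(x)=\inf_{i\in\mathcal I}c_i(x).$$

This function is upper semicontinuous, and $x\in\mathcal X$ is feasible for (1.1) if and only if $c(x)+u\ge0$.

An *evaluation* returns the values, gradients and Hessians of the perturbed objective and constraints at one point. The algorithm is not told $g$ and $u$ separately. The second-order Taylor polynomials of $f$ and $c_i$ about $y$ are denoted by $\hat f(\cdot\,;y)$ and $\hat c_i(\cdot\,;y)$.

### 2.2 Assumptions

In §§4–6 we assume the following.

**AS1** The set $\mathcal X$ is compact, $x_0\in\mathcal X\subset B(x_0,D)$ with $D>0$, and $f(x_0)-\min_{\mathcal X}f\le\Delta$.

**AS2** The functions $f$ and $c_i$ are twice continuously differentiable on $\mathbb R^n$, and their Hessians are Lipschitz continuous with constant $L>0$.

**AS3** The perturbations $g\sim\mathcal N(0,\sigma^2I)$ and $u\sim\mathcal N(0,\varsigma^2)$ are independent, with $\sigma,\varsigma>0$. They are drawn after $f$, the $c_i$, $\mathcal X$ and $x_0$ have been fixed.

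The constants $D,\Delta,L,\sigma,\varsigma$ are known. Separate perturbations of the individual right-hand sides are covered in Corollary 9. We translate the variables so that $x_0=0$, and define

$$R=\Delta+2\sigma D\sqrt n. \tag{2.1}$$

## 3 Preliminary results

The first lemma is the classical maximal inequality on the line.

**Lemma 1** *Let $w$ be monotone on an interval $J$, with total variation at most $V$, and let $M>0$. For all $\lambda\in J$ outside a set of Lebesgue measure at most $2V/M$,*

$$|w(\lambda')-w(\lambda)|\le M|\lambda'-\lambda|\quad\text{for all }\lambda'\in J.$$

**Proof.** Extend $w$ by constants, and let $\nu$ be its nonnegative Stieltjes measure. Each exceptional $\lambda$ lies in an open interval $U$ with $\nu(U)>M|U|$. A compact subset of the union of these intervals is covered by finitely many of them, which may be chosen so that no point lies in three. Their total length is then at most $2V/M$. □

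It follows that a random linear term gives quadratic growth on any compact set.

**Lemma 2** *Let $S$ be a nonempty compact subset of a ball of radius $r$, let $f$ be continuous, and let $\tilde g$ be Gaussian with arbitrary mean and covariance $s^2I$. For any $\gamma>0$, with probability at least $1-4n^2\gamma r/s$, there is $x^*\in S$ such that*

$$f(x)+\tilde g^Tx\ge f(x^*)+\tilde g^Tx^*+\gamma\|x-x^*\|^2\quad\text{for all }x\in S. \tag{3.1}$$

**Proof.** The function $H(\tilde g)=\min_{x\in S}(f(x)+\tilde g^Tx)$ is concave. On a line parallel to the $j$-th axis, its right derivative $w_j$ is nonincreasing and has total variation at most $2r$. Apply Lemma 1 on each such line with $M=1/(2n\gamma)$. The density of $[\tilde g]_j$ is at most $1/(2s)$, so $\tilde g$ is exceptional for some $j$ with probability at most $n(4r/M)/(2s)=4n^2\gamma r/s$.

Otherwise, integration along the line gives, for all $j$, $x\in S$ and $a\in\mathbb R$,

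$$f(x)+\tilde g^Tx+a[x]_j\ge H(\tilde g)+a\,w_j(\tilde g)-\tfrac12Ma^2 .$$

The choice $a=(w_j(\tilde g)-[x]_j)/M$ yields

$$f(x)+\tilde g^Tx\ge H(\tilde g)+\frac{([x]_j-w_j(\tilde g))^2}{2M}.$$

Applied to a minimizer $x^*$, this shows that $[x^*]_j=w_j(\tilde g)$. Averaging over $j$ gives (3.1). □

## 4 The algorithm

All iterations use the same step. Given a centre $y\in\mathcal X$, a radius $\rho>0$ and data $(g',u')$, let $\mathrm{Step}(y,\rho,g',u')$ be the lexicographically smallest global solution of

$$
\begin{cases}
\min & \hat f(x;y)+g'^Tx\\
\text{s.t.} & x\in\mathcal X\cap B(y,\rho),\\
& \hat c_i(x;y)+u'\ge\tfrac12L\rho^3\quad(i\in\mathcal I).
\end{cases}
\tag{4.1}
$$

If (4.1) is infeasible, the step returns $y$. When $g'-g$ and $u'-u$ are known, one evaluation at $y$ suffices to set up (4.1). The analysis needs only the following property of the step.

**Lemma 3** *Under* **AS2**, *suppose that $\bar x\in\mathcal X\cap B(y,\rho)$ satisfies $c(\bar x)+u'\ge L\rho^3$. Then $x^+=\mathrm{Step}(y,\rho,g',u')$ satisfies*

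$$c(x^+)+u'>0\quad\text{and}\quad f(x^+)+g'^Tx^+\le f(\bar x)+g'^T\bar x+L\rho^3. \tag{4.2}$$

**Proof.** The Taylor polynomials have errors of at most $L\rho^3/6$ on $B(y,\rho)$. Hence $\bar x$ is feasible for (4.1), and both inequalities follow. □

Given a failure probability $\delta\in(0,1)$, we define

$$
\theta=\frac\delta7,\qquad
\gamma=\frac{\theta^4\sigma^2}{256\,n^3R},\qquad
\kappa=\frac{4R}{\theta^3\varsigma},\qquad
r=\min\Big\{D,\ \frac{\gamma}{64L(\kappa+1)}\Big\},
\tag{4.3}
$$

$$
T=\Big\lceil\Big(\frac{32R\sqrt n}{\theta^2\sigma r}\Big)^2\Big\rceil,\qquad
s=\frac{\theta\sigma}{\sqrt{nT}},\qquad
h=\frac{\theta\varsigma}{T},\qquad
\eta=Lr^3 .
\tag{4.4}
$$

The number $\gamma$ will be a quadratic growth constant, and $\kappa$ a bound on the multipliers.

> **Algorithm 4.1: [Random continuation]**
>
> **Initialization.** Independently draw $\tau$ uniformly from $\{1,\dots,T\}$ and, for $t=1,\dots,\tau$, vectors $\zeta_t\sim\mathcal N(0,s^2I)$ and scalars $\lambda_t$ uniform on $[h,2h]$. For $0\le t\le\tau$, put
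> $$g_t=g-\sum_{j=t+1}^{\tau}\zeta_j,\qquad u_t=u-\sum_{j=t+1}^{\tau}\lambda_j .$$
>
> **Phase I.** For $t=1,\dots,\tau$, set $x_t=\mathrm{Step}(x_{t-1},r,g_t,u_t)$.
>
> **Phase II.** For $k=1,2,\dots$, set $r_k=16^{1-(3/2)^k}r$ and $x_{\tau+k}=\mathrm{Step}(x_{\tau+k-1},r_k,g,u)$.

In Phase I the linear term performs a random walk towards $g$, while the constraints start tightened and are gradually relaxed. The margin $u-u_t$ plays the part of a barrier parameter, and each of its values costs one evaluation.

We record some consequences of (4.3)–(4.4). Since $r\le D$, the number rounded up in (4.4) exceeds one, and so

$$\frac{32R\sqrt n}{\theta^2\sigma}\le r\sqrt T\le\frac{64R\sqrt n}{\theta^2\sigma}. \tag{4.5}$$

Hence $T\eta=Lr\cdot r^2T\le R/(4n^2(\kappa+1))$, which gives

$$(T+1)\eta\le R\quad\text{and}\quad\eta\le\theta h. \tag{4.6}$$

## 5 Finding a starting point for the fast phase

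For an index $t$ of Phase I, write $f_t(x)=f(x)+g_t^Tx$ and $B_t=\mathcal X\cap B(x_{t-1},r)$. Define the local value function

$$v_t(a)=\min\{f_t(x)\mid x\in B_t,\ c(x)+u_t\ge a\}.$$

We shall show that the following properties are likely to hold at $t=\tau$.

**P1** $\|x_t-x_{t-1}\|\le r/4$.

**P2** The minimum $v_t(0)$ is attained at a point $x^*$ such that $f_t(x)\ge f_t(x^*)+\gamma\|x-x^*\|^2$ for all $x\in B_t$ with $c(x)+u_t\ge0$.

**P3** There is $a_0>0$ such that $|v_t(a)-v_t(0)|\le\kappa|a|$ for all $a\in[-a_0,h]$.

### 5.1 Reversing time

By construction,

$$g_t=g_{t-1}+\zeta_t,\qquad u_t=u_{t-1}+\lambda_t, \tag{5.1}$$

and $x_t$ is a fixed function of the pairs $(g_j,u_j)$ with $j\le t$. In the actual run, the increments are independent of the final pair $(g,u)$.

For the analysis we introduce the *forward run*. In it, the initial pair $(g_0,u_0)$ has the distribution in **AS3** and is independent of $\tau$ and of the increments. The recursion (5.1) and the steps of Phase I are continued up to $t=T+1$.

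**Lemma 4** *Consider an event determined by $\tau$, $(g_0,u_0)$ and the first $\tau$ increments. Its probabilities in the actual and forward runs differ by at most $3\theta/\sqrt{2\pi}$.*

**Proof.** Given $\tau$ and the increments, the two laws of $(g_0,u_0)$ are translates of one Gaussian law. Their total variation distance is at most

$$\frac1{\sqrt{2\pi}}\Big(\frac1\sigma\Big\|\sum_{t\le\tau}\zeta_t\Big\|+\frac1\varsigma\sum_{t\le\tau}\lambda_t\Big).$$

The expression in parentheses has expectation at most $s\sqrt{nT}/\sigma+2Th/\varsigma=3\theta$. □

### 5.2 Behaviour at a random time

Suppose that $c(x_0)+u_0\ge0$. Since $\lambda_t\ge h\ge\eta$, Lemma 3 and induction show that, throughout Phase I of either run,

$$c(x_t)+u_t>0\quad\text{and}\quad c(x_j)+u_t\ge\eta\qquad(0\le j<t). \tag{5.2}$$

Any earlier iterate in the current ball may therefore serve as $\bar x$ in Lemma 3. This is where it matters that the constraints are inequalities.

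**Lemma 5** *In the forward run, condition on any value of $u_0$ with $c(x_0)+u_0\ge0$. Then* **P1**–**P3** *hold at $t=\tau$ with probability at least $1-5\theta$.*

**Proof.** Let $\mathcal F_t$ be generated by $g_0$ and the increments up to time $t$. Put

$$V_t=f_t(x_t),\qquad e_t=\mathbb EV_{t-1}-\mathbb EV_t+\eta .$$

Later increments $\zeta$ are centred and independent of $x_j$, so

$$\mathbb Ef_t(x_j)=\mathbb EV_j\qquad(j\le t). \tag{5.3}$$

Lemma 3 with $\bar x=x_{t-1}$ then gives $e_t\ge0$. Moreover, $V_{T+1}\ge V_0-\Delta-D\|g_{T+1}\|$, and

$$\mathbb E\|g_{T+1}\|\le\sqrt{n(\sigma^2+(T+1)s^2)}\le2\sigma\sqrt n.$$

By (2.1) and (4.6),

$$\sum_{t=1}^{T+1}e_t\le2R. \tag{5.4}$$

*Property* **P1**. Both $x_t$ and $x_{t-1}$ belong to $B_{t+1}$. Applying Lemma 3 to the better of the two,

$$V_{t+1}\le\eta+\tfrac12\big(f_{t+1}(x_t)+f_{t+1}(x_{t-1})\big)-\tfrac12\big|f_{t+1}(x_t)-f_{t+1}(x_{t-1})\big| .$$

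Given $\mathcal F_t$, the last difference is Gaussian with standard deviation $s\|x_t-x_{t-1}\|$. Whatever its mean, its expected absolute value is at least $\sqrt{2/\pi}$ times this deviation. Using (5.3),

$$\frac{s}{\sqrt{2\pi}}\,\mathbb E\|x_t-x_{t-1}\|\le\eta+\tfrac12(\mathbb EV_t+\mathbb EV_{t-1})-\mathbb EV_{t+1}\le e_{t+1}+\tfrac12e_t .$$

Since $\tau$ is uniform and independent of the process, (5.4) gives $\mathbb E\|x_\tau-x_{\tau-1}\|\le8R/(Ts)$. By Markov's inequality and (4.5), **P1** fails with probability at most $32R/(Tsr)\le\theta$.

*Property* **P2**. Given $\mathcal F_{t-1}$ and $\lambda_t$, the set $\{x\in B_t\mid c(x)+u_t\ge0\}$ is fixed, compact and nonempty, while $g_t\sim\mathcal N(g_{t-1},s^2I)$. By Lemma 2 and (4.5), **P2** fails with probability at most

$$\frac{4n^2\gamma r}{s}\le\frac{256\,n^3\gamma R}{\theta^3\sigma^2}=\theta .$$

*Property* **P3**. For $\lambda\in[0,2h]$, let

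$$W(\lambda)=\min\{f_t(x)\mid x\in B_t,\ c(x)+u_{t-1}+\lambda\ge0\}.$$

This function is finite and nonincreasing, and $v_t(a)=W(\lambda_t-a)$. It is determined by $\mathcal F_{t-1}$ and $\zeta_t$, and is thus independent of $\lambda_t$. We have $W(0)\le f_t(x_{t-1})$, and Lemma 3 gives $V_t\le W(\lambda_t-\eta)+\eta$. Hence

$$\mathbb E\,[W(0)-W(\lambda_t-\eta)]\le e_t .$$

Put $b=2(1-\theta)h$. By (4.6), $\lambda_t-\eta\ge b$ with probability at least $\theta$. Independence and monotonicity then yield

$$\mathbb E\,[W(0)-W(b)]\le e_t/\theta .$$

Apply Lemma 1 to $W$ on $[0,b]$ with $M=\kappa$. Property **P3** holds unless $\lambda_t\ge b$ or $\lambda_t$ is exceptional. The density of $\lambda_t$ is $1/h$, so the probability of failure at time $t$ is at most $2\theta+2e_t/(\theta\kappa h)$. By (5.4), its average over $t$ is at most

$$2\theta+\frac{4R}{\theta\kappa hT}=3\theta .$$

The three failure probabilities add up to at most $5\theta$. □

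**Theorem 6** *Under* **AS1**–**AS3**, *the following holds in the actual run of Algorithm 4.1 with probability at least $1-\delta$. If $x_0$ is feasible for* $\mathrm{NLP}(g,u)$, *then $c(x_0)+u_0\ge0$, and* **P1**–**P3** *hold at $t=\tau$.*

**Proof.** If $x_0$ is feasible but $c(x_0)+u_0<0$, then $0\le c(x_0)+u\le2Th$. This has probability at most $2\theta/\sqrt{2\pi}$. By Lemmas 4 and 5, the probability that $c(x_0)+u_0\ge0$ and one of **P1**–**P3** fails is at most $5\theta+3\theta/\sqrt{2\pi}$. The sum is below $7\theta=\delta$. □

## 6 Local convergence analysis

Properties **P1**–**P3** now replace the usual nondegeneracy assumptions. Put $r_0=r$. The radii of Phase II satisfy $r_{k+1}^2=r_k^3/(16r)$, so (4.3) implies

$$r_{k+1}\le\tfrac14r_k\quad\text{and}\quad\frac{(\kappa+1)Lr_k^3}{\gamma}\le\frac{r_k^3}{64r}=\Big(\frac{r_{k+1}}2\Big)^2. \tag{6.1}$$

**Lemma 7** *Suppose that* **P1**–**P3** *hold at $t=\tau$. Then, for all $k\ge0$,*

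$$c(x_{\tau+k})+u>0\quad\text{and}\quad\|x_{\tau+k}-x^*\|\le\tfrac12r_{k+1}. \tag{6.2}$$

**Proof.** By **P1** and (6.1),

$$\|x_{\tau+k}-x_{\tau-1}\|\le\tfrac14r+\sum_{j\ge1}r_j<r,$$

so all these iterates lie in $B_\tau$.

We argue by induction on $k$. Let $a=Lr_k^3$, so that $a\le\eta\le h$, and let $\bar x$ attain $v_\tau(a)$. By **P3**, $f_\tau(\bar x)\le f_\tau(x^*)+\kappa a$. Then **P2** and (6.1) give $\|\bar x-x^*\|\le r_{k+1}/2$.

The point $\bar x$ lies in $B(x_{\tau+k-1},r_k)$. For $k=0$ this is true by definition. For $k\ge1$, the induction hypothesis gives $\|\bar x-x_{\tau+k-1}\|\le r_{k+1}/2+r_k/2\le r_k$.

Lemma 3 therefore shows that $c(x_{\tau+k})+u>0$ and

$$f_\tau(x_{\tau+k})\le f_\tau(x^*)+(\kappa+1)a .$$

A second use of **P2** and (6.1) completes the proof. □

We can now state the upper bound.

**Theorem 8** *Suppose that* **AS1**–**AS3** *hold and that $\delta\in(0,1)$. Outside an event of probability at most $\delta$, taken over the perturbation and the choices of Algorithm 4.1, the following statements hold whenever $x_0$ is feasible for* $\mathrm{NLP}(g,u)$.

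*(i) Every iterate after $x_0$ lies in $\mathcal X$ and satisfies the inequalities strictly.*

*(ii) There is a strict local minimizer $x^*$ of* $\mathrm{NLP}(g,u)$ *such that every feasible $x\in B(x^*,r/2)$ satisfies*

$$f(x)+g^Tx\ge f(x^*)+g^Tx^*+\gamma\|x-x^*\|^2 .$$

*(iii) The iterates converge to $x^*$ with R-order at least $3/2$:*

$$\|x_{\tau+k}-x^*\|\le8r\cdot16^{-(3/2)^{k+1}}\qquad(k\ge0).$$

*In particular, for $0<\varepsilon\le D/4$, a point within $\varepsilon$ of $x^*$ is found after at most $T+\mathcal O(\log\log(D/\varepsilon))$ evaluations, where*

$$T=\mathcal O\Big(\frac{nR^2}{\delta^4\sigma^2D^2}+\frac{n^7L^2R^4}{\delta^{12}\sigma^6}\Big(1+\frac{R}{\delta^3\varsigma}\Big)^2\Big) \tag{6.3}$$

*and the implied constants are absolute.*

**Proof.** Work on the event of Theorem 6. Statement (i) follows from (5.2), the inequality $u_t\le u$ and Lemma 7. Statement (iii) is (6.2). By **P1** and (6.2) with $k=0$, we have $\|x^*-x_{\tau-1}\|\le3r/8$. Thus $B(x^*,r/2)\subset B(x_{\tau-1},r)$, and **P2** gives (ii). Each iteration costs one evaluation, and (6.3) follows from (4.3)–(4.4). □

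We next specialize the theorem to the problem class of [12], with bounded variables and an independent perturbation of each inequality.

**Corollary 9** *Let $\mathcal X$ be a polytope defined by linear equalities and bounds, and let* **AS1**–**AS2** *hold. Let the constraints be $c_i(x)+[\mathbf u]_i\ge0$ for $i=1,\dots,p$, where the components of $g$ and $\mathbf u$ are independent $\mathcal N(0,\sigma^2)$ variables. Then Theorem 8 holds with $\varsigma=\sigma/\sqrt p$. Moreover, $x^*$ is a Karush–Kuhn–Tucker point, and the multipliers $z$ of these $p$ constraints can be chosen with $\|z\|_1\le\kappa$.*

**Proof.** The mean $u$ of the components of $\mathbf u$ is $\mathcal N(0,\sigma^2/p)$ and is independent of the differences $[\mathbf u]_i-u$. Condition on these differences and absorb them into the $c_i$. Theorem 8 then applies.

For $x\in\mathcal X$ near $x^*$, the number $a=\min\{0,c(x)+u\}$ is at least $-a_0$. By **P3**,

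$$f_\tau(x)\ge v_\tau(a)\ge f_\tau(x^*)-\kappa|a| .$$

Hence $x^*$ locally minimizes $f_\tau+\kappa\max\{0,-c_1-u,\dots,-c_p-u\}$ on $\mathcal X$. The first-order condition for a finite maximum of smooth functions on a polytope provides the multipliers. □

**Remark 6.1.** The bound (6.3) involves neither the number of constraints nor the geometry of $\mathcal X$, which may include complementarity or rank conditions. Theorem 8 also covers a nonlinear matrix inequality $C(x)+uI\succeq0$, on taking $c_v(x)=v^TC(x)v$ for all unit vectors $v$. ■

## 7 Nonlinear equality constraints

We now show that no algorithm achieves a bound like that of Theorem 8 when the constraints are equalities. The construction hides a hard search problem in a term of exponentially small amplitude. A chain of equalities amplifies that term until it dominates the noise. The notation of this section is independent of that of §§4–6.

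### 7.1 A function with a hidden minimizer

Write the vertices of the grid $\{0,\dots,N\}^3$ as $(v',\ell)$, where $v'\in\{0,\dots,N\}^2$ and $\ell$ is the *layer*. Let $P_0=(0,0)$, and draw $P_1,\dots,P_{N+1}$ independently and uniformly from $\{0,\dots,N\}^2$. The *route* in layer $\ell$ is the shortest path from $P_\ell$ to $P_{\ell+1}$ that changes the first coordinate before the second. Define

$$
\varphi(v',\ell)=
\begin{cases}
-1-(2N+1)\ell-\|v'-P_\ell\|_1&\text{on the route of layer }\ell,\\
\ell+\|v'\|_1&\text{elsewhere.}
\end{cases}
$$

This function is integer-valued and $|\varphi|\le6N^2$. Every vertex other than $v^*=(P_{N+1},N)$ has a neighbour with a smaller value. Off the routes, one moves towards the origin. On a route, one moves along it, or to the next layer at its end.

**Lemma 10** *Suppose that a procedure makes $J\le N$ adaptive requests, each for the values of $\varphi$ at no more than $54$ vertices. The probability that some request contains $v^*$ is at most $108J/N$.*

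**Proof.** We may fix the random choices of the procedure. Let $\varphi_j$ agree with $\varphi$ in the layers $\ell<j$ and equal $\ell+\|v'\|_1$ in the others. It depends only on $P_1,\dots,P_j$. Consider a simulation in which request $j$ is answered using $\varphi_j$. In this simulation, request $j$ depends only on $P_1,\dots,P_{j-1}$.

Call request $j$ a *hit* if it contains a route vertex in some layer $\ell\ge j$. Such a vertex shares its second coordinate with $P_\ell$ or its first with $P_{\ell+1}$. A hit at request $j$ therefore has probability at most $54\cdot2/N$. If there is no hit, the simulation coincides with the real run and no request contains $v^*$. □

Extend $\varphi$ to $\mathbb Z^3$ so that it is even and $2N$-periodic in each coordinate. Its only discrete local minimizers are then the copies of $v^*$. Let $q$ be the $1$-periodic function with $q(t)=t(1-t)$ on $[0,1]$. Put $\beta=1/(200N^2)$, and let $K$ be a fixed smooth probability density, rescaled to have support in $[-\beta,\beta]$. We define $\psi:\mathbb R^3\to\mathbb R$ as the convolution of $K(t_1)K(t_2)K(t_3)$ with

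$$\sum_{v\in\mathbb Z^3}\varphi(v)\prod_{i=1}^3\max\{0,1-|t_i-v_i|\}+\frac14\sum_{i=1}^3q(t_i).$$

Then $\psi$ is smooth, $\psi=\mathcal O(N^2)$, and its derivatives up to order three are $\mathcal O(N^8)$. Near a point $t$, it is determined by the values of $\varphi$ at the vertices with $\|v-t\|_\infty\le1+\beta$. There are at most $27$ of these.

**Lemma 11** *If $|\partial_i\psi(t)|\le\frac14$ and $\partial_{ii}\psi(t)\ge-\frac14$ for $i=1,2,3$, then $\|t-v\|_\infty\le\beta$ for some copy $v$ of $v^*$.*

**Proof.** Fix $i$ and the other two coordinates. Up to a constant, $\psi$ equals $K*(a+q/4)$ as a function of $t_i$, where $a$ is continuous and affine between consecutive integers. The one-sided derivatives of $a+q/4$ at an integer $j$ are

$$d_j^+=a(j+1)-a(j)+\tfrac14,\qquad d_j^-=a(j)-a(j-1)-\tfrac14 ,$$

and

$$\partial_{ii}\psi(t)=-\tfrac12+\sum_jK(t_i-j)(d_j^+-d_j^-).$$

The second hypothesis thus provides an integer $v_i$ with $|t_i-v_i|\le\beta$ and $d_{v_i}^+>d_{v_i}^-$. Averaging the derivative of $a+q/4$ near $t_i$ now gives

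$$d_{v_i}^--\beta\le\partial_i\psi(t)\le d_{v_i}^++\beta.$$

By the first hypothesis,

$$a(v_i\pm1)-a(v_i)\ge-\tfrac12-\beta .$$

This argument applies to each $i$, so $\|t-v\|_\infty\le\beta$ for $v=(v_1,v_2,v_3)$. Consequently, $a(j)$ is an average of values of $\varphi$ that gives weight at least $1-4\beta$ to the vertex obtained from $v$ by replacing $v_i$ with $j$. It differs from the value at that vertex by at most $48\beta N^2$. Every neighbour $\tilde v$ of $v$ therefore satisfies

$$\varphi(\tilde v)-\varphi(v)\ge-\tfrac12-\beta-96\beta N^2>-1 .$$

Since $\varphi$ is integer-valued, $v$ is a discrete local minimizer. □

### 7.2 The lower bound

**Theorem 12** *There are absolute constants $M>1$ and $L>0$ with the following property. Let $m$ be sufficiently large, $n=m+13$ and $\varepsilon=M^{-m}$. For every randomized algorithm that makes at most $\varepsilon^{-1/100}$ evaluations, there is a smooth map $d:\mathbb R^n\to\mathbb R^{n-6}$, whose components have $L$-Lipschitz Hessians, such that for the problem*

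$$\min\ g^Tx\quad\text{s.t.}\quad\|x\|\le n,\quad d(x)=\mathbf u, \tag{7.1}$$

*with independent standard Gaussian vectors $g$ and $\mathbf u$, the output lies within $\varepsilon$ of a local minimizer with probability at most $1/100$. This holds even if the algorithm is told $g$ and $\mathbf u$ and each evaluation returns derivatives of all orders.*

**Proof.** *The problem.* Take $M=144^{100}$, and put

$$G=M^m,\qquad N=\lceil G^{0.02}\rceil,\qquad A=G^{-1.1},\qquad\omega=\frac N\pi\lceil G^{0.28}\rceil=\Theta(G^{0.3}).$$

The variables are six points $w_1,\dots,w_6\in\mathbb R^2$, with polar angles $\alpha=(\alpha_1,\dots,\alpha_6)$, and scalars $y_0,\dots,y_m$. Let $\chi(w)$ be a fixed smooth cutoff that equals one when all $\|w_i\|\in[9,11]$ and vanishes unless all $\|w_i\|\in(8,12)$. Define

$$\Psi(t)=\psi(t_1,t_2,t_3)-\psi(t_4,t_5,t_6).$$

The function $\Psi(\omega\alpha)$ is well defined because $2\pi\omega$ is a multiple of $2N$. The equations $d(x)=\mathbf u$ are

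$$
\begin{aligned}
\|w_i\|^2-100&=u_i&&(i=1,\dots,6),\\
y_0-A\chi(w)\Psi(\omega\alpha)&=u_0',\\
y_j-\sin(My_{j-1})&=u_j'&&(j=1,\dots,m).
\end{aligned}
\tag{7.2}
$$

Since $A\omega^3N^8=\mathcal O(G^{-0.04})$, all third derivatives are bounded by an absolute constant. We write the objective as $\sum_ig_i^Tw_i+\sum_jg_j'y_j$.

*The amplification.* Define

$$Y_0(\xi)=\xi+u_0',\qquad Y_j(\xi)=\sin(MY_{j-1}(\xi))+u_j',\qquad\Gamma(\xi)=\sum_{j=0}^mg_j'Y_j(\xi).$$

Then $\dot Y_m(0)=G\prod_{j<m}\cos(MY_j(0))$, where a dot denotes differentiation in $\xi$. Given $u_0',\dots,u_{j-1}'$, the variable $Y_j(0)$ is Gaussian with unit variance. The density of $MY_j(0)$ modulo $\pi$ is then at most $1/\pi+1/\sqrt{2\pi}<1$. Since $\int_0^\pi|\cos t|^{-1/2}dt<6$,

$$\mathbb E\prod_{j<m}|\cos(MY_j(0))|^{-1/2}\le6^m .$$

By Markov's inequality, $|\dot Y_m(0)|\ge144^{-m}G=G^{0.99}$ with probability at least $1-2^{-m}$. Given $\mathbf u$, the number $\dot\Gamma(0)$ is Gaussian with standard deviation at least $|\dot Y_m(0)|$. For large $m$, the event

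$$|\dot\Gamma(0)|\ge G^{0.98},\qquad\|g\|\le n,\qquad\|\mathbf u\|\le n/2,\qquad\max_{1\le i\le6}|u_i|\le19 \tag{7.3}$$

therefore has probability at least $0.999$. It does not depend on the routes, and we assume from now on that it occurs.

By induction, $|\dot Y_j|\le M^j$ and $|\ddot Y_j|\le2M^{2j}$. Hence $|\ddot\Gamma|\le G^{2.01}$ for large $m$. As $A\Psi=\mathcal O(G^{-1.06})$, it follows that

$$|\dot\Gamma(A\Psi(t))|\ge\tfrac12G^{0.98}\quad\text{for all }t. \tag{7.4}$$

*The local minimizers.* By (7.3), the solutions of (7.2) have $\|w_i\|\in[9,11]$ and lie strictly inside the ball in (7.1). They form a torus parametrized by $\alpha$. On this torus the objective is

$$F(\alpha)=\Gamma(A\Psi(\omega\alpha))+\sum_{i=1}^6g_i^Tw_i(\alpha_i),$$

and the first two derivatives of the last sum are $\mathcal O(n)$. At a local minimizer we have, for each $i$,

$$0=\dot\Gamma A\omega\,\partial_i\Psi+\mathcal O(n), \tag{7.5}$$

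$$0\le\ddot\Gamma\,(A\omega\,\partial_i\Psi)^2+\dot\Gamma A\omega^2\,\partial_{ii}\Psi+\mathcal O(n). \tag{7.6}$$

By (7.4) and (7.5), $\partial_i\Psi=\mathcal O(nG^{-0.18})$, and the first term in (7.6) is $\mathcal O(n^2G^{0.05})$. Since $|\dot\Gamma|A\omega^2=\Omega(G^{0.48})$, we obtain, for large $m$,

$$|\partial_i\Psi|\le\tfrac14\quad\text{and}\quad\operatorname{sign}(\dot\Gamma)\,\partial_{ii}\Psi\ge-\tfrac14\qquad(i=1,\dots,6).$$

Lemma 11 applies to the first three components of $\omega\alpha$ if $\dot\Gamma>0$, and to the last three otherwise. One of these triples is thus within $\beta$ of a copy of $v^*$.

*The number of evaluations.* Condition on $(g,\mathbf u)$. Each evaluation can be answered from one request for $\varphi$ at no more than $54$ vertices, namely those near the two triples of $\omega\alpha$. Count the output as a further request. If the output is within $\varepsilon=1/G$ of a local minimizer, its triples are within $\mathcal O(\omega/G)=o(1)$ of those of the minimizer, modulo the period. That request then contains $v^*$.

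By Lemma 10, the probability of success, averaged over the routes, is at most

$$0.001+\frac{108(G^{0.01}+1)}{N}\le0.01$$

for large $m$. The same bound holds for some fixed choice of the routes. □

The Jacobian of (7.2) has full row rank at every feasible point under (7.3). A feasible point is also easy to find: take $\alpha=0$, where $\Psi=0$, and solve for $y_0,\dots,y_m$ in turn. The lower bound thus holds despite independent constraint gradients and a feasible start.

The same construction shows that **AS3** needs both of its perturbations.

**Corollary 13** *Under* **AS1**–**AS2**, *suppose that only the objective, or only the right-hand side of the inequalities, is perturbed. Then no algorithm attains, with failure probability $1/2$, an evaluation bound that is polynomial in $n$, $D$, $\Delta$, $L$, the remaining noise level and its inverse, and $\log(1/\varepsilon)$.*

**Proof.** In the first case, take (7.1) with $\mathbf u=0$, write each equality as two inequalities, and start from the feasible point with $\alpha=0$ and $y=0$. Now $\dot Y_m(0)=G$, and the proof of Theorem 12 applies.

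In the second case, let $\mathcal X$ be the product of the six circles $\|w_i\|=10$, let $f=A\chi(w)\Psi(\omega\alpha)$, and impose no inequalities. Lemma 11 applies to the first triple at every local minimizer, and Lemma 10 gives the same lower bound. □

## 8 Conclusion

Under Gaussian perturbation of the linear term and the right-hand sides, smooth inequality-constrained programs on known compact sets have polynomial smoothed evaluation complexity. From a feasible point fixed in advance, a random continuation reaches the region of superlinear convergence with high probability, and it needs no nondegeneracy assumption. For nonlinear equalities the corresponding cost can be exponential for every algorithm. The upper bound rests on monotonicity: relaxing an inequality preserves feasibility and cannot increase the optimal value, which limits the average sensitivity to the right-hand side.

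Three questions remain open here.

- Subproblem (4.1) is convex when $f$, the $-c_i$ and $\mathcal X$ are convex, but it is NP-hard in general. We do not know whether the arithmetic cost can also be made polynomial.
- The convergence in Theorem 8 is R-superlinear and concerns the primal variables. We have not bounded the radius within which the componentwise Q-superlinear iteration of [12] could take over.
- Theorem 12 uses the chain structure of (7.2). It does not cover models in which every entry of the constraint Jacobian is perturbed as well.
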